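\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Id}{Id}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the hardness of deciding convergence of the semi-smooth Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The semi-smooth Newton method for $x^++Tx=b$ is known to cycle for some symmetric positive definite matrices. We prove that deciding whether it converges is PSPACE-complete, even when the spectrum of $T$ lies in a fixed compact interval of positive numbers. This follows from a dichotomy that holds for every uniformly well-posed family of matrices that contains a positive scalar and is closed under direct sums. Either the method converges linearly and stops after $O(n)$ steps on a whole neighborhood of the family, or every neighborhood contains instances on which it simulates arbitrary Boolean circuits. The simulation survives perturbations of the data of inverse polynomial size. Lastly, we replace the orthant by the semidefinite cone, or by the product of an orthant and two second-order cones, and exhibit a single positive definite equation for which convergence from a given rational point is undecidable.
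\end{abstract}

\section{Introduction}
Given $T\in\R^{n\times n}$ and $b\in\R^n$, we study the equation
\begin{equation}\label{pwls}
x^++Tx=b,
\end{equation}
in which $x^+$ is the componentwise positive part of $x$, and its \emph{semi-smooth Newton method}
\begin{equation}\label{newton}
(T+P(x^k))x^{k+1}=b,\qquad P(x):=\diag(\sgn(x^+)).
\end{equation}
This iteration goes by several names. Equation \eqref{pwls} is an absolute value equation with matrix $\hat T=-2T-\Id$, and \eqref{newton} is then, up to the treatment of zero components, the generalized Newton method of \cite{Man}. If $T$ is symmetric positive definite, \eqref{pwls} expresses the optimality conditions of
\begin{equation}\label{qp}
\text{minimize }\tfrac12\lng v,Qv\rng+\lng q,v\rng\ \text{ subject to }v\ge0,\qquad Q=\Id+T^{-1},\quad q=-T^{-1}b.
\end{equation}
In that case \eqref{newton} is the primal-dual active set method \cite{HIK}, with primal iterate $v=P(x^k)x^{k+1}$ and multiplier $Qv+q=v-x^{k+1}$.

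Much work has gone into conditions under which \eqref{newton} converges globally. They include sign conditions of $M$-matrix type \cite{HIK,BC}, norm conditions \cite{Man,GBRS,Barrios,RR}, and the bound $\lambda_{\min}(T)>1$ for symmetric $T$ \cite{ABH2}. Unique solvability does not suffice \cite{BG,GBRS}. Positive definiteness was conjectured to suffice in \cite{BFNP}, but Armijo, Bello-Cruz and Haeser \cite{ABH} found a positive definite instance of \eqref{pwls} with a cycle of three points. They also proved that cycles of two points are impossible, observed that their random instances never needed more than five steps, and proposed the second-order and semidefinite cones for further study. One might hope from this that failure is a simple phenomenon, and that some verifiable criterion separates the convergent instances from the others.

We show that this hope is unfounded. Deciding whether \eqref{newton} converges, either from $x^0=0$ or from every starting point, is PSPACE-complete for symmetric positive definite $T$, even when the matrix $Q$ in \eqref{qp} has condition number at most $15$ (Theorem \ref{spd}). Hence, unless $\mathrm{NP}=\mathrm{PSPACE}$, no sufficient condition on $(T,b)$ with short, efficiently checkable certificates covers all convergent instances.

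The reason is not specific to positive definite matrices. We prove that \emph{any} cycle can be turned into a universal computer by adding variables and perturbing the matrix arbitrarily little. Conversely, sufficiently slow convergence can be turned into a cycle in a similar way. Together these facts give a dichotomy (Theorem \ref{dichotomy}). Near any admissible family of matrices, either the method stops in $O(n)$ steps, or its convergence is PSPACE-complete and it can take exponentially many steps on instances where it converges globally. The absence of two-point cycles plays a constructive role here, since three phases are what allows a signal to travel in one direction through a symmetric matrix. Finally, for the semidefinite cone and for products with second-order cones, convergence is undecidable in a fixed dimension (Theorem \ref{undec}).

The closest results known to us concern other algorithms. Predicting the path of the simplex method or of strategy improvement is PSPACE-complete \cite{APR,FS,FS2}, and we borrow from Fearnley and Savani \cite{FS} the plan of attaching a circuit to a clock. Those algorithms always terminate, and the clock in \cite{FS} is a specially designed counter, whereas ours is an arbitrary cycle. Lower bounds for policy iteration, including smoothed ones, appear in \cite{Fea,CY}. Recent iteration counts for \eqref{newton} on obstacle problems, and for a variant that changes one sign at a time, are in \cite{PH} and \cite{CX}, respectively. Storing unbounded information in a real coordinate is a standard device \cite{Moore}. Newton's method for polynomials is known to have undecidable convergence sets in the real number model \cite{BCSS}; our statement concerns ordinary algorithms and rational starting points.

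\subsection{Notations and preliminaries}
We use the Euclidean norm and its operator norm, and $\one$ is the vector of ones. A \emph{pattern} is a diagonal matrix $P$ with entries $p_i\in\{0,1\}$. We call $T$ \emph{regular} if $T+D$ is invertible for every diagonal $D$ with entries in $[0,1]$, and we write $M(T)$ for the maximum of $\|(T+D)^{-1}\|$ over these $D$. The map $F(x):=x^++Tx-b$ satisfies $F(x)-F(y)=(T+D)(x-y)$ for some such $D$. Thus
\begin{equation}\label{inj}
\|x-y\|\le M(T)\|F(x)-F(y)\|.
\end{equation}
The image of $F$ is then closed, and it is open by invariance of domain, so \eqref{pwls} has exactly one solution $\bar x$.

A sequence generated by \eqref{newton} is a \emph{run}. There are $2^n$ patterns, so a run either \emph{terminates}, that is, reaches $\bar x$, or enters a \emph{cycle} of at least two points. A cycle is \emph{strict} if its points have no zero components. Strict cycles persist under small changes of the data. We say that $T$ \emph{has a cycle} if there is a cycle for some $b$.

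\begin{definition}[Admissible family]
A set $\C$ of regular matrices of various orders is admissible if $\sup_{T\in\C}M(T)<\infty$, if it is closed under direct sums, and if it contains a $1\times1$ matrix $(d)$ with $d>0$. We put
\[
\C_\eps:=\{T+E:\ T\in\C,\ \|E\|<\eps\},
\]
where $E$ is required to be symmetric if all members of $\C$ are symmetric. We always assume $0<\eps<1/(2\sup_{\C}M)$, so that $\C_\eps$ is admissible as well.
\end{definition}

Examples are the symmetric matrices with spectrum in a given closed subinterval of $(0,\infty)$, the matrices whose symmetric part has such a spectrum, and the matrices with $\|\hat T^{-1}\|\le\rho$ for a given $\rho\in(0,1)$. We need two classical results.

\begin{theorem}[Hardy's inequality {\cite[Chapter 3]{Duren}}]\label{hardy}
For every polynomial $g(z)=\sum_{k\ge0}h_kz^k$ with coefficients in $\R^n$,
\[
\sum_{k\ge0}\frac{\|h_k\|}{k+1}\le\pi\cdot\frac1{2\pi}\int_0^{2\pi}\|g(e^{\mathrm i\theta})\|\,d\theta .
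\]
\end{theorem}

The usual statement is for complex scalars. Applying it to $\sum_i\zeta_ig_i(z)$, with independent standard complex Gaussian $\zeta_i$, and taking expectations gives the form above. The second result is obtained by coding a universal register machine in the exponents of primes.

\begin{theorem}[Minsky \cite{Minsky}, Conway \cite{Conway}]\label{conway}
There is a finite list of positive fractions for which the following problem is undecidable. Given a positive integer $k$, repeatedly multiply it by the first fraction of the list that gives an integer, and determine whether a number is reached to which no fraction applies.
\end{theorem}

\section{The semi-smooth Newton method in the absence of cycles}

In this section we show that excluding cycles near a family already forces fast convergence on it. For a run we write
\[
e_k:=\|x^k-\bar x\|,\qquad \mu_k:=\|(P(x^k)-P(\bar x))\bar x\|.
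\]
We begin with three elementary facts. The second is known; see \cite{ABH} for positive definite matrices and \cite{BG2} for complementarity problems with a $P$-matrix.

\begin{proposition}[Basic properties]\label{basic}
Let $T$ be regular and $M\ge M(T)$.
\begin{itemize}
\item[i)] Every run satisfies $\mu_k\le e_k$, $\ e_{k+1}\le M\mu_k$ and $e_{k+1}\le M\|x^{k+1}-x^k\|$.
\item[ii)] Every cycle has at least three points.
\item[iii)] For each $d>0$ there is $\eps_d>0$, independent of $n$, such that all runs terminate if $\|T-d\Id\|\le\eps_d$.
\end{itemize}
\end{proposition}

\begin{proof}
If $P(x)$ and $P(y)$ differ in position $i$, then $|y_i|\le|x_i-y_i|$. Hence $\|(P(x)-P(y))y\|\le\|x-y\|$. Item i) follows from this, from \eqref{inj}, and from the identities
\begin{equation}\label{err}
(T+P(x^k))(x^{k+1}-\bar x)=(P(\bar x)-P(x^k))\bar x,\qquad F(x^{k+1})=(P(x^{k+1})-P(x^k))x^{k+1}.
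\end{equation}
A cycle $x,y$ would give $T(y-x)+P(x)y-P(y)x=0$. Inspecting signs shows that $P(x)y-P(y)x=D(y-x)$ for a diagonal $D$ with entries in $[0,1]$, so $x=y$. This proves ii).

For iii), let $\tilde x:=(d\Id+P(x^k))^{-1}(d\Id+P(\bar x))\bar x$. Then $P(\tilde x)=P(\bar x)$ and $|\tilde x_i|\ge\frac d{d+1}|\bar x_i|$. By \eqref{err},
\[
\mu_{k+1}\le\tfrac{d+1}d\|x^{k+1}-\tilde x\|\le\tfrac{d+1}d\big\|(T+P(x^k))^{-1}-(d\Id+P(x^k))^{-1}\big\|\,\mu_k\le\tfrac12\mu_k
\]
if $\eps_d$ is small. As $\mu_k$ takes finitely many values, it eventually vanishes, and then $e_{k+1}=0$.
\end{proof}

The next result converts an approximate cycle into a true one. It uses pairs of auxiliary variables that have opposite signs at all times but one. While the signs are opposite, a pair acts linearly on the other variables, and this action can be cancelled. Right after the exceptional time it supplies a correction.

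\begin{proposition}[Closing an approximate cycle]\label{closing}
Let $d>0$, $0<\eta\le1$, $N\ge2$, and let $X^t\in\R^n$, $t\in\Z_N$, be distinct points. Put $\Delta^t:=X^t-X^{t-1}$ and $r^t:=(T+P(X^{t-1}))X^t-b$. Suppose that $A$ is a matrix with $\|A\|<\eta$ whose $2N$ columns $a_{t,\sigma}$, $t\in\Z_N$, $\sigma=\pm1$, satisfy
\begin{equation}\label{defect}
\lng a_{t,\sigma},\Delta^t\rng\ne0,\qquad r^t=\sum_{\sigma=\pm1}\sigma\lng a_{t,\sigma},\Delta^t\rng a_{t,\sigma}.
\end{equation}
Then $(T\oplus d\Id_{4N})+E$ has a strict cycle for some symmetric $E$ with $\|E\|<(4d+2)\eta$.
\end{proposition}

\begin{proof}
The map $a\mapsto\lng a,\Delta^t\rng a$ is a local diffeomorphism wherever $\lng a,\Delta^t\rng\ne0$. This allows two reductions. First, subtracting a small positive multiple of $\one$ from every $X^t$ removes all zero components and preserves $P(X^t)$ and $\Delta^t$; we restore \eqref{defect} by moving $a_{t,1}$ slightly. Second, \eqref{defect} determines $a_{t,1}$ from $a_{t,-1}$ through a local diffeomorphism, so both can be moved off any finite union of hyperplanes. We may therefore assume that each column of $A$ has distinct inner products with the $N$ points.

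For $j=(t,\sigma)$ let $\beta_j:=\lng a_j,X^{t-1}\rng$, $\ell_j(X):=\lng a_j,X\rng-\beta_j$ and $\sigma_j:=\sigma$. With $\gamma:=\sqrt{d(d+1)}$ and a small $\zeta>0$, consider the data
\[
T'=\begin{pmatrix}T+(2d+1)AA^T&-\gamma A&\gamma A\\-\gamma A^T&d\Id&0\\ \gamma A^T&0&d\Id\end{pmatrix},\qquad
b'=\begin{pmatrix}b+(2d+1)A\beta\\(-\gamma\beta_j-\zeta\sigma_j)_j\\(\gamma\beta_j-\zeta\sigma_j)_j\end{pmatrix}.
\]
Since $\sqrt2\gamma\le2d+1$, the matrix $T'$ has the required form. A Newton step with pattern $P\oplus\diag(p)\oplus\diag(p')$ computes $(X,y,y')$ from
\begin{gather}
(d+p_j)y_j=\gamma\ell_j(X)-\zeta\sigma_j,\qquad(d+p'_j)y'_j=-\gamma\ell_j(X)-\zeta\sigma_j,\label{pair}\\
(T+P)X-b=\sum_j\big[\gamma(y_j-y'_j)-(2d+1)\ell_j(X)\big]a_j.\label{main}
\end{gather}
For the step that is to produce $X^s$, and for $j=(t,\sigma)$, we prescribe the following. If $t\neq s$, then $(p_j,p'_j)$ is $(1,0)$ or $(0,1)$ according as $\ell_j(X^{s-1})$ is positive or negative. If $t=s$, then $p_j=p_j'=(1-\sigma)/2$. Define $y^s,y'^s$ by \eqref{pair} with $X=X^s$. The bracket in \eqref{main} equals $\pm\zeta/\gamma$ in the first case and $\sigma\ell_j(X^s)$ in the second. So \eqref{main} holds with $X=X^s$ and $P=P(X^{s-1})$ if and only if
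\[
r^s=\sum_{\sigma}\sigma\lng a_{s,\sigma},\Delta^s\rng a_{s,\sigma}+\frac\zeta\gamma\sum_{t\ne s,\ \sigma}\pm a_{t,\sigma},
\]
where the signs are locally constant in $A$. At $\zeta=0$ these $N$ equations hold, and their derivative with respect to $(a_{s,1})_s$ is invertible. By the implicit function theorem they hold for small $\zeta>0$ after a small change of $A$, with $\beta$ recomputed accordingly.

It remains to check the signs. For $s\ne t-1$ and small $\zeta$, the numbers $y^s_j$ and $y'^s_j$ have the signs of $\ell_j(X^s)$ and $-\ell_j(X^s)$. For $s=t-1$ we have $\ell_j(X^s)=0$, and both have the sign $-\sigma$. These are the patterns prescribed for step $s+1$, so the points $(X^s,y^s,y'^s)$ form a strict cycle.
\end{proof}

To apply this to a slowly converging run, we run many copies of it at staggered times and restart each copy after it has finished.

\begin{theorem}[Without cycles, convergence is fast]\label{fast}
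Let $\C$ be admissible, and suppose that no matrix of $\C_\eps$ has a cycle. Then there are $C>0$ and $\rho<1$ such that, for all $T\in\C$, $b$ and $x^0$, the run satisfies $e_k\le C\rho^ke_0$ and terminates within $Cn$ steps.
\end{theorem}

\begin{proof}
Let $M\ge1$ bound $M(T)$ on $\C$, let $\eta:=\min\{1,\eps/(4d+2)\}$ and $H_0:=\max\{M,4/\eta^2\}$. We claim that every run satisfies
\begin{equation}\label{harmonic}
\sum_{k\ge1}\frac{e_k}k\le C_1\mu_0,\qquad C_1:=2\pi M^2H_0 .
\end{equation}
We may assume $x^1\ne\bar x$. Put $r:=(T+P(\bar x))(x^1-\bar x)$. By \eqref{err}, $\|r\|\le\mu_0+e_1\le2M\mu_0$. After scaling $b$ and the run, $\|r\|=1$.

The run terminates, so $x^N=\bar x$ for all large $N$. Regard $\xi^k:=x^{k+1}$, $0\le k<N$, as a sequence on $\Z_N$, and put $h_k:=\xi^k-\xi^{k-1}$. Then $h_0=x^1-\bar x$, and $e_{k+1}\le M\|h_k\|$ for all $k$. The polynomial $g(z):=\sum_{k=0}^{N-1}h_kz^k$ does not depend on $N$. Let
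\[
H:=\frac1N\sum_{\omega^N=1}\|g(\omega)\|,\qquad v_k:=\frac1N\sum_{\omega^N=1}\frac{g(\omega)}{\|g(\omega)\|}\,\omega^{-k}\in\R^n,
\]
omitting the terms with $g(\omega)=0$. Parseval's identity gives $\sum_k\lng v_k,h_k\rng=H$.

Suppose that $H>H_0$. In the direct sum of $N$ copies of the equation, consider
\[
X^t:=(\xi^{t-j})_{j\in\Z_N},\qquad w^t:=H^{-1}(v_{t-j})_{j\in\Z_N}.
\]
The points $X^t$ are distinct because $x^1$ occurs once in each period. In the notation of Proposition \ref{closing}, $r^t$ equals $r$ in block $t$ and vanishes elsewhere. Hence the $r^t$ are orthonormal, and $\beta:=\lng r^t,\Delta^t\rng=\lng r,h_0\rng$ satisfies $|\beta|\le M<H$. Moreover $\lng w^t,\Delta^t\rng=1$. The Gram matrix of the $w^t$ is circulant, with eigenvalues $H^{-2}\|\sum_kv_k\omega^k\|^2\le H^{-2}$. So the matrix $W$ with columns $w^t$ has norm at most $1/H$, and the matrix $Z$ with columns $z^t:=r^t-\frac\beta2w^t$ has norm at most $3/2$. Set
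\[
a_{t,\sigma}:=\frac{Hw^t+\sigma z^t}{\sqrt{2H}}.
\]
Then $\lng a_{t,\sigma},\Delta^t\rng=(H+\sigma\beta/2)/\sqrt{2H}\ne0$, and the sum in \eqref{defect} is $z^t+\frac\beta2w^t=r^t$. Also $AA^T=HWW^T+H^{-1}ZZ^T$ has norm less than $4/H<\eta^2$. Proposition \ref{closing} now gives a cycle in $\C_\eps$, a contradiction. Thus $H\le H_0$. Letting $N\to\infty$ and using Theorem \ref{hardy}, we obtain $\sum_{k\ge1}e_k/k\le\pi MH_0\|r\|$, which proves \eqref{harmonic}.

Choose $K$ with $\sum_{k=1}^K1/k\ge2C_1$. By \eqref{harmonic}, $\mu_k\le e_k\le\mu_0/2$ for some $1\le k\le K$. Repeating this gives indices $0=k_0<k_1<\cdots$ with gaps at most $K$ and $\mu_{k_{j+1}}\le\mu_{k_j}/2$. Proposition \ref{basic} then yields $e_{k+1}\le M^{K+1}2^{-\lfloor k/K\rfloor}e_0$.

For termination we count the scales of subset sums, as is done for discrete Newton methods \cite{Radzik}. Number the components so that $|\bar x_1|\le\dots\le|\bar x_n|$, and put $S_i:=\sum_{l\le i}\bar x_l^2$. Each $\mu_k^2$ is a subset sum of the $\bar x_l^2$. If $S_{i-1}<\mu_k^2\le S_i$, the subset contains an index $l\ge i$, so $2\mu_k^2>S_{i-1}+\bar x_i^2=S_i$. Hence all nonzero $\mu_k^2$ lie in the $n$ intervals $(S_i/2,S_i]$. Each interval contains at most one of the $\mu_{k_j}^2$. Therefore $\mu_{k_n}=0$, and the run terminates within $Kn+1$ steps.
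\end{proof}

\section{The semi-smooth Newton method in the presence of a cycle}

We now use a cycle as the clock of a computer. The computer must be able to switch the clock off with a very weak signal, so we first move the data to a point where the cycle is about to disappear.

\begin{proposition}[A clock that can be stopped]\label{clock}
Suppose that some matrix of $\C_\eps$ has a cycle. Then there are rational data $T_0\in\C_\eps$ and $b_0$, an index $i$, and two patterns $G$ and $S$ that differ exactly in position $i$, with the following properties. For a pattern $R$ put $c(R):=(T_0+R)^{-1}b_0$, and call $R$ critical if $c(R)$ has a zero component. Let the successors of $R$ be $G$ and $S$ if $R$ is critical, and $P(c(R))$ otherwise.
\begin{itemize}
\item[i)] If $R$ is critical, then $c_i(R)$ is the only zero component of $c(R)$, and $P(c(R))\in\{G,S\}$.
\item[ii)] There are patterns $R_t$, $t\in\Z_N$, with $N\ge3$, such that $R_{t+1}$ is a successor of $R_t$, only $R_0$ is critical, $R_1=G$, and the points $c(R_t)$ are distinct.
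\item[iii)] Every infinite sequence of successors is eventually constant or eventually follows $(R_t)$ periodically. If it contains $S$, it is eventually constant.
\end{itemize}
\end{proposition}

\begin{proof}
Apply Proposition \ref{closing} to the given cycle, with $a_{t,1}=a_{t,-1}$ a small multiple of $\Delta^t$. This gives a strict cycle for some $T\in\C_\eps$, of order $m$ say, and we may take $T$ rational.

Let $T_0:=T+s(\Id+\one\one^T)$, and let $\nu(i,R)$ be row $i$ of $(T_0+R)^{-1}$. As $s\to\infty$, the matrix $s(T_0+R)^{-1}$ tends to $(\Id+\one\one^T)^{-1}$, which has no zero entry and no parallel rows. The entries of $\nu(i,R)$ are rational functions of $s$. So, for all but finitely many $s$, no $\nu(i,R)$ has a zero entry, and $\nu(i,R)$ is not parallel to $\nu(j,R')$ when $i\ne j$. Fix such a rational $s$, small enough that $T_0\in\C_\eps$ still has a strict cycle.

If $\nu(i,R)$ and $\nu(i,R')$ are parallel, then $\nu(i,R)(R'-R)$ is supported at $i$, so $R$ and $R'$ agree outside position $i$. Conversely, if they agree there, Cramer's rule shows that these rows differ by the factor $\det(T_0+R)/\det(T_0+R')$, which is positive by regularity.

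The hyperplanes $\nu(i,R)b=0$ divide the space of right-hand sides into open chambers. The map $\phi_b(R):=P((T_0+R)^{-1}b)$ depends only on the chamber of $b$, and in some chamber it has a cycle. In some other chamber it has none. Indeed, take $b=-T_0(\theta,\theta^2,\dots,\theta^m)^T$, which lies in a chamber for small $\theta>0$. Suppose that the first $j-1$ entries of $R$ vanish. Then the first $j-1$ columns of $(T_0+R)^{-1}T_0=\Id-(T_0+R)^{-1}R$ are those of $\Id$. Its $(j,j)$ entry is $\det(T_0+R^\circ)/\det(T_0+R)>0$, where $R^\circ$ is $R$ with entry $j$ set to zero. Hence the first $j$ entries of $\phi_b(R)$ vanish, and every orbit ends at the zero pattern.

It follows that there are two adjacent chambers whose maps $\phi$ and $\psi$ respectively have and do not have a cycle. Let $b_0$ be a rational point of their common facet that lies on no other hyperplane. There are then exactly two critical patterns $R'$ and $R''$. They differ in one position $i$, and $c(R')=c(R'')$ vanishes only there. The maps $\phi$ and $\psi$ agree at all other patterns. Because the factor above is positive, $G:=\phi(R')=\phi(R'')$ and $S:=\psi(R')=\psi(R'')$ are well defined, and i) holds.

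Every cycle of $\phi$ contains a critical pattern, and hence contains $G$. So the cycle is unique and has exactly one critical pattern $R_0$. Its length is at least three by Proposition \ref{basic}. The points $c(R_t)$ are distinct because $c(R)$ determines $\phi(R)$. This proves ii).

The $\psi$-orbit of $S$ contains no critical pattern. Otherwise $S$ would be periodic, hence fixed, for $\psi$, and so $S$ would be critical. Then $\{G,S\}=\{R',R''\}$ and $\phi(G)=G$, which is false. Thus a sequence of successors that contains $S$ continues as a $\psi$-orbit, and any other sequence is a $\phi$-orbit. This proves iii).
\end{proof}

\begin{definition}[Ring circuit]
A ring circuit is a finite set $\Gamma$ of gates. Each gate $g$ has a phase $\tau(g)\in\Z_N$, a threshold $\vartheta_g\in\frac12\Z$ with $|\vartheta_g|\le|\Gamma|$, and weights $w_{gh}\in\{0,\pm1\}$ for the gates $h$ of phase $\tau(g)-1$. A computation starts at time $0$ from an assignment of bits to the gates of phase $0$. At time $t\ge1$, each gate $g$ of phase $t \bmod N$ receives the bit $p_g=1$ if $\sum_hw_{gh}p_h>\vartheta_g$ and $p_g=0$ if $\sum_hw_{gh}p_h<\vartheta_g$. One gate of phase $-1$ is the output, and the computation halts when this gate receives $1$.
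\end{definition}

The definition leaves ties unspecified. In this section thresholds are never integers, so ties do not occur. AND, OR, NOT and copy gates are all of this kind.

We now couple a ring circuit to the clock. Fix $d>0$ and a rational vector $a$ such that the numbers $\alpha_t:=\lng a,c(R_t)\rng$ are distinct and $[(T_0+R_0)^{-1}a]_i\ne0$. Add to $\Gamma$ more than $|\Gamma|$ \emph{stop gates} of phase $-1$, which feed no other gate. Either all of them duplicate the output gate or all of them compute its negation; we choose below. Let $n$ bound the total number of gates. Constants in $O(\cdot)$ will depend only on the clock, $a$ and $d$.

The variables are those of the clock and one for each gate, so a pattern has the form $R\oplus\diag(p_g)$. We call it \emph{$t$-synchronized} if $R=R_t$ and if, for every gate of phase other than $t-1$, we have $p_g=1$ exactly when $\alpha_{t-1}>\alpha_{\tau(g)}$. The remaining entries $p_g$ are its \emph{bits}. For any pattern put
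\[
\hat u_g:=\frac{\lng a,c(R)\rng-\alpha_{\tau(g)}}{d+p_g},
\]
and let $\bar u^t$ be this vector for the $t$-synchronized pattern whose bits are all zero. For every $t$-synchronized pattern,
\begin{equation}\label{pulse}
\hat u_g-\bar u^t_g=\begin{cases}\kappa_tp_g,&\tau(g)=t-1,\\0,&\text{otherwise,}\end{cases}\qquad\text{where }\kappa_t:=\frac{\alpha_{t-1}-\alpha_t}{d(d+1)}\ne0 .
\end{equation}
Let $W_{gh}=W_{hg}:=w_{gh}/\kappa_{\tau(g)}$ when $\tau(h)=\tau(g)-1$, and let the other entries of $W$ vanish. This is consistent because $N\ge3$. Put
\[
\theta_g:=(W\bar u^{\tau(g)})_g+\vartheta_g,\qquad\theta_*:=\lng\one,\bar u^0\rng+\kappa_0\big(|\Gamma|+\tfrac12\big),
\]
and, for $\delta>0$,
\[
T_1:=\begin{pmatrix}T_0&-\delta a\one^T\\-\delta\one a^T&d\Id-\delta W\end{pmatrix},\qquad
b_1:=\begin{pmatrix}b_0-\delta^2\theta_*a\\(-\delta\alpha_{\tau(g)}-\delta^2\theta_g)_g\end{pmatrix}.
\]
With $x=(c,\delta u)$, the system $(T_1+P)x=b_1$ reads
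\begin{align}
(T_0+R)c&=b_0+\delta^2(\lng\one,u\rng-\theta_*)a,\label{eqc}\\
(d+p_g)u_g&=\lng a,c\rng-\alpha_{\tau(g)}+\delta((Wu)_g-\theta_g).\label{equ}
\end{align}
Once in each period the clock term in \eqref{equ} nearly vanishes, and the weak term decides the sign of $u_g$. At the next step this sign has an effect of order one, by \eqref{pulse}. In this way each gate amplifies its input.

\begin{proposition}[One Newton step evaluates one phase]\label{step}
For a suitable choice of the stop gates there is $\eps_1>0$, depending only on the clock, $a$ and $d$, such that the following holds whenever $\delta n^2\le\eps_1$, $P$ is a pattern and $\|(T_1+P)x-b_1\|\le\eps_1\delta^2$.
\begin{itemize}
\item[i)] The clock part of $P(x)$ is a successor of that of $P$. If these parts are $R_{t+1}$ and $R_t$, then $P(x)$ is $(t+1)$-synchronized.
\item[ii)] If $P$ is $t$-synchronized, then at each untied gate of phase $t$ the pattern $P(x)$ has the value that the circuit computes from the bits of $P$.
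\item[iii)] If $P$ is $0$-synchronized and its stop gates all report the output $0$, the clock part of $P(x)$ is $G$. If they all report the output $1$, it is $S$.
\end{itemize}
\end{proposition}

\begin{proof}
Equations \eqref{eqc} and \eqref{equ} hold with errors at most $\eps_1\delta^2$ and $\eps_1\delta$. The absolute row sums of $W$ and the numbers $\theta_g,\theta_*$ are $O(n)$. Hence
\[
\|c\|=O(1+\delta^2n\|u\|_\infty),\qquad\|u\|_\infty=O(1+\|c\|+\delta n\|u\|_\infty).
\]
For small $\eps_1$ both norms are $O(1)$. It follows that $c=c(R)+O(\delta^2n)$ and $\|u-\hat u\|_\infty=O(\delta n)$, which gives i).

Let $P$ be $t$-synchronized and $\tau(g)=t$. Substituting these estimates in \eqref{equ} and using \eqref{pulse}, we get
\[
(d+p_g)u_g=\delta\Big(\sum_hw_{gh}p_h-\vartheta_g+O(\eps_1)\Big).
\]
The main term has modulus at least $1/2$ unless there is a tie, so ii) holds.

For $t=0$, let $B$ be the number of bits equal to $1$. In the same way, \eqref{eqc} gives
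\[
c_i=\delta^2\Big(\kappa_0\big(B-|\Gamma|-\tfrac12\big)[(T_0+R_0)^{-1}a]_i+O(\eps_1)\Big).
\]
We have $B>|\Gamma|$ if the stop gates carry $1$, and $B\le|\Gamma|$ if they carry $0$. So their common bit decides between $G$ and $S$, and one of the two choices of stop gates yields iii).
\end{proof}

\begin{theorem}[Newton's method simulates circuits]\label{simulation}
Suppose that some matrix of $\C_\eps$ has a cycle. There are $N$ and $n_0$ with the following property. Given a ring circuit $\Gamma$ with $N$ phases, an initial assignment and $n\ge2|\Gamma|+n_0$, one can compute in time polynomial in $n$ rational data $T\in\C_\eps$ and $b$ of order $n$ such that:
\begin{itemize}
\item[i)] if the computation from the given assignment has not halted by time $k\ge1$, the run from $x^0=0$ has not terminated by step $k$;
\item[ii)] if the computation halts from every assignment, every run terminates.
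\end{itemize}
Both statements remain true if $T$ and $b$ are perturbed by at most $n^{-15}$ in norm.
\end{theorem}

\begin{proof}
Take the clock of Proposition \ref{clock}, a rational $d>0$ with $(d)\in\C_\eps$, $\delta:=n^{-3}$, and as many stop gates as make $T_1$ of order $n-1$. Let $x^*\in\{\pm1\}^{n-1}$ have the $1$-synchronized pattern whose bits are the given assignment. One more variable serves to load $x^*$. With $v:=d(d+1)(b_1-T_1x^*)$, so that $\|v\|=O(\sqrt n)$, let
\[
T:=\begin{pmatrix}T_1&\delta^2v\\\delta^2v^T&d\end{pmatrix},\qquad b:=\begin{pmatrix}b_1+v/(d+1)\\\delta^{-2}\end{pmatrix}.
\]
Then $\|T-T_0\oplus d\Id\|=O(n^{-2})$. For large $n_0$ we have $T\in\C_\eps$, and $M(\cdot)$ is bounded on the allowed perturbations of $T$.

Let $(x,y)$ result from a Newton step for the perturbed data with pattern $P\oplus(p)$. Its norm is $O(\delta^{-2})$, so it solves the unperturbed system with residual $O(\delta^3)$. The first block row gives $\|x\|=O(\sqrt n)$, and the last gives $(d+p)y=\delta^{-2}+O(\delta^2n)$. Thus $y>0$ and
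\[
(T_1+P)x=b_1+\frac v{d+1}-\frac v{d+p}+O(\delta^3).
\]
From the second step on, $p=1$ and Proposition \ref{step} applies. In the first step from the origin, $P=0$ and $p=0$, so $x=x^*+O(\delta^3)$. By induction, the pattern of the $t$-th iterate is $t$-synchronized and carries the bits of time $t-1$, until the computation halts. Meanwhile the clock part changes at every step, which proves i).

For ii), consider any run. If its clock parts eventually followed $(R_t)$ forever, its patterns would become synchronized and would reproduce a computation that never halts. So the clock part is eventually constant, by Proposition \ref{clock}. From then on we may eliminate $c$ and $y$. The gate variables follow \eqref{newton} for fixed data whose matrix, a Schur complement, is within $O(n^{-2})$ of $d\Id$. Proposition \ref{basic} iii) completes the proof.
\end{proof}

We can now state the dichotomy. In its complexity statement, membership of $T$ in $\C_\eps$ is promised and need not be tested.

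\begin{theorem}[Dichotomy]\label{dichotomy}
For every admissible family $\C$, exactly one of the following holds.
\begin{itemize}
\item[(A)] There are $\eps,C>0$ and $\rho<1$ such that every run with $T\in\C_\eps$ satisfies $\|x^k-\bar x\|\le C\rho^k\|x^0-\bar x\|$ and terminates within $Cn$ steps.
\item[(B)] For every $\eps$, the family $\C_\eps$ has these two properties.
\begin{itemize}
\item[(B1)] For rational data, it is PSPACE-complete to decide whether the run from $x^0=0$ terminates, and also to decide whether every run terminates.
\item[(B2)] For some $\gamma>0$ and all large $n$, there are data of order $n$ for which every run terminates, but the run from $x^0=0$ takes at least $2^{\gamma n}$ steps. This persists under all perturbations of the data of norm at most $n^{-15}$.
\end{itemize}
\end{itemize}
If some matrix of $\C$ has a cycle, then (B) holds.
\end{theorem}

\begin{proof}
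The alternatives exclude each other. If some $\C_\eps$ has no cycle, Theorem \ref{fast} applied to $\C_{\eps/2}$ gives (A). Otherwise Theorem \ref{simulation} is available for every $\eps$, and we derive (B).

Suppose that we are given Boolean circuits for $f:\{0,1\}^r\to\{0,1\}^r$ and $\chi:\{0,1\}^r\to\{0,1\}$, and a string $s^0$. Using copy gates, arrange the circuits in layers $0,\dots,L$, with $L$ a multiple of $N$, the input in layer $0$, the value of $\chi$ in layer $L-1$ and the value of $f$ in layer $L$. Identify layers $L$ and $0$, and take layers modulo $N$ as phases. This gives a ring circuit with output $\chi$.

A computation consists of $L/N$ independent waves travelling around the ring. After its first passage through layer $0$, each wave follows an orbit of $f$. So the circuit halts from every assignment if every orbit of $f$ meets $\{\chi=1\}$. As initial assignment we take the values in layers $0,N,\dots,L-N$ on input $s^0$. Then all waves follow the orbit of $s^0$.

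For (B1), take a polynomial space Turing machine that always stops, and an input word. Let a string consist of a configuration and a binary counter whose range exceeds the running time. The map $f$ advances both, and restores the initial configuration whenever the counter returns to zero. Let $\chi$ recognize accepting configurations, and let $s^0$ be the initial configuration with counter zero. If the word is accepted, every orbit meets $\{\chi=1\}$, so every run terminates. If not, the orbit of $s^0$ never does, so the run from the origin does not terminate. Both problems are therefore PSPACE-hard. They lie in PSPACE because one can follow $2^n+1$ steps from each pattern while storing only the current pattern and counters.

For (B2), let $\xi$ generate the multiplicative group of the field with $2^r$ elements, and use the basis $1,\xi,\dots,\xi^{r-1}$. Let $f(s)=\xi s$, $s^0=\xi$, and let $\chi(s)=1$ exactly when $s\in\{0,1\}$. Each bit of $f(s)$ depends on at most two bits of $s$, and $\chi$ is a single gate. Hence $L=O(1)$ and $|\Gamma|=O(r)$. Every orbit meets $\{0,1\}$, but that of $s^0$ needs $2^r-2$ applications of $f$. It suffices to take $r$ proportional to $n$.
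\end{proof}

The counterexample of \cite{ABH} already places the positive definite matrices in case (B). The next example does so with a small condition number for \eqref{qp}.

\begin{example}[A cycle with $\lambda_{\min}(T)>1/14$]\label{ex}
For small $\nu>0$ let $X^0:=(-1,-4,\nu\,;\,4+\nu,1,0)$, and obtain $X^t$, $t\in\Z_3$, by rotating both halves $t$ places to the left. The vectors $Y^t:=P(X^{t-1})X^t$ are the same rotations of $(-1,0,0\,;\,0,1,0)$. The product $\lng X^s,Y^t\rng$ equals $2$ if $s=t$ and $4$ otherwise. So, for $\beta,\beta'\in\R^3$ with zero sums,
\[
-\Big\lng\sum_t\beta_tX^t,\sum_t\beta'_tY^t\Big\rng=2\lng\beta,\beta'\rng,\qquad\Big\|\sum_t\beta_tX^t\Big\|^2=(26+O(\nu))\|\beta\|^2 .
\]
On the plane of these combinations define $T\sum_t\beta_tX^t:=-\sum_t\beta_tY^t$. The compression of this map to the plane is $(\frac1{13}+O(\nu))\Id$. Complete $T$ to a symmetric matrix whose compression to the orthogonal complement is a large multiple of $\Id$. Then $\lambda_{\min}(T)>1/14$, and $b:=TX^t+Y^t$ does not depend on $t$. Hence $X^0,X^1,X^2$ is a cycle.
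\end{example}

\begin{theorem}[The positive definite case]\label{spd}
There is $\Lambda<\infty$ such that (B1) and (B2) hold for the symmetric matrices with spectrum in $[1/14,\Lambda]$. In particular, convergence of the primal-dual active set method for \eqref{qp} is PSPACE-complete for matrices $Q$ of condition number at most $15$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{dichotomy}, with small $\eps$, to the symmetric matrices whose spectrum lies between the extreme eigenvalues of the matrix in Example \ref{ex}. The spectrum of $Q=\Id+T^{-1}$ then lies in $(1,15]$.
\end{proof}

\begin{remark}[Absolute value equations]
The cycles of \cite{GBRS} have $\|\hat T^{-1}\|$ arbitrarily close to $1/2$. Hence (B1) and (B2) also hold for the family $\|\hat T^{-1}\|\le\rho$, for every $\rho\in(1/2,1)$.
\end{remark}

\section{The second-order and semidefinite cones}

Let $\Pi$ be the projection of the symmetric matrices $\mathbb S^n$ onto the semidefinite cone. Following \cite{ABH2}, the equation and the method become
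\begin{equation}\label{cone}
\Pi(X)+TX=B,\qquad(T+V(X^k))X^{k+1}=B .
\end{equation}
We use the standard generalized Jacobian $V(X):=\lim_{t\downarrow0}\Pi'(X-t\Id)$, which reduces to $P$ on diagonal matrices.

The isometry $(y_1,y_2,s)\mapsto\frac1{\sqrt2}\left(\begin{smallmatrix}y_1+y_2&s\\s&y_1-y_2\end{smallmatrix}\right)$ identifies the second-order cone $\mathcal L^3$ with the semidefinite cone of order two. Put $r:=\sqrt{y_2^2+s^2}$. Then $V=0$ when $y_1<-r$, while for $|y_1|<r$,
\begin{equation}\label{V}
V=\frac12\begin{pmatrix}1&w^T\\w&(1+\sigma)\Id-\sigma ww^T\end{pmatrix},\qquad w:=\frac{(y_2,s)^T}r,\quad\sigma:=\frac{y_1}r .
\end{equation}
Unlike a pattern, this matrix remembers the real number $s$. We use it to store a counter.

\begin{theorem}[Undecidability]\label{undec}
There are $n$, a self-adjoint positive definite operator $T$ on $\mathbb S^n$ and $B\in\mathbb S^n$, with real algebraic entries, such that no algorithm decides, given a rational $X^0$, whether the iteration in \eqref{cone} converges. The same holds for a cone of the form $\R^m_+\times\mathcal L^3\times\mathcal L^3$.
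\end{theorem}

\begin{proof}
It suffices to treat the product cone. It embeds as the semidefinite matrices of a fixed block diagonal shape. If $T$ is extended by the identity on the orthogonal complement of this shape, block diagonal iterates stay block diagonal. We reduce from the problem in Theorem \ref{conway}.

\medskip
\noindent\emph{Step 1: a machine with inexact counters.}
As in \cite{Minsky}, one multiplication is carried out by two counters in two \emph{sweeps}. The first sweep moves $k$ from counter $1$ to counter $2$ one unit at a time, recording $k$ modulo the product of all denominators. This determines the applicable fraction $\alpha/\beta$, in lowest terms. If there is none, the machine halts. The second sweep repeatedly subtracts $\beta$ from counter $2$ and adds $\alpha$ to counter $1$. Each sweep ends with a successful zero test of the counter being emptied.

We represent the value $k_j$ of counter $j$ by a real number $D_j\in10k_j+[1,5]$, starting from $D_j=10k_j+3$. A finite automaton works in \emph{rounds}. In each round it orders each $D_j$ to change by $-1$, $0$ or $1$, and afterwards it reads two sensors. Suppose that, as long as $D_1,D_2\ge-2$:
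\begin{itemize}
\item[(a)] each order is executed with error at most $\eta(4^{-D_1}+4^{-D_2})$;
\item[(b)] sensor $j$ fires if $D_j\le-0.1$ and is silent if $D_j\ge0.1$.
\end{itemize}
An increment or decrement takes ten rounds. A zero test lowers $D_j$ until sensor $j$ fires, but at most six times. If it fired, the test succeeds and $D_j$ is raised three times. Otherwise $D_j$ is raised six times. After a successful test, $D_j\in[1.9,3.1]$ up to the errors of the last four rounds, so earlier errors are forgotten.

During a sweep, each counter takes each value for a bounded number of rounds. The sum of $4^{-D_1}+4^{-D_2}$ over a sweep is therefore bounded independently of $k$. Each counter passes a zero test in every second sweep. So if $\eta$ is small, the error accumulated between such tests stays below $1/2$, and by induction the automaton follows the machine correctly for all time. It remains to realize (a) and (b).

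\medskip
\noindent\emph{Step 2: the circuit.}
Take a clock from Proposition \ref{clock} with $T_0$ symmetric positive definite, and let $d:=1/4$. A round will last $2N$ steps. The circuit has \emph{token gates} in layers $0,\dots,2N-1$, with layers modulo $N$ as phases, and exactly one token gate receives the bit $1$ at each time. Layer $0$ has a gate for each state of the automaton. Layer $1$ has a gate for each combination of a state and two sensor bits; this combination determines the orders and the next state. The later layers copy layer $1$, and OR gates lead back to layer $0$. The output gate is the OR of the tokens of layer $2N-2$ that carry the order to halt.

The sensors are two gates $g_1,g_2$ of phase $0$, with weight $1$ on all tokens of the last layer and threshold $1$. They receive $0$ in the middle of a round and are tied at its end. Each phase also contains a gate that is constantly $0$. If $h$ is a token gate and $h'$ is the constant gate of its phase, put
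\[
\pi_h(u):=(u_h-u_{h'})/\kappa_{\tau(h)+1}.
\]
By \eqref{pulse}, $\pi_h(\hat u)$ is $1$ for the active token and $0$ for the others. The circuit, including its stop gates, is now fixed. Constants in $O(\cdot)$ may depend on it, and $\delta$ will be small.

\medskip
\noindent\emph{Step 3: the data.}
The unknown is $(c,\delta u,\delta^2y^1,\delta^2y^2)$, with two \emph{registers} $y^j=(y^j_1,y^j_2,s_j)\in\R^3$. To \eqref{eqc} and \eqref{equ} we add the equations
\begin{equation}\label{eqy}
\big(\tfrac14\Id+V_j\big)y^j=\Big(\sum_h\pi_h(u)\,\omega_{jh}+\sqrt\delta\,u_{g_j}(-1,1),\ 0\Big),
\end{equation}
where $V_j$ is the Jacobian at the previous value of $y^j$, and $\omega_{jh}\in\R^2$ are parameters. To the right side of \eqref{equ} for the sensor $g_j$ we add
\begin{equation}\label{sensor}
\delta^{5/2}(y^j_2-y^j_1)+\delta\sum_{h\text{ in the last layer}}\lambda_{jh}\pi_h(u),
\end{equation}
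with parameters $\lambda_{jh}\in\R$. The first term is the transpose of the last coupling in \eqref{eqy}. We make $T$ symmetric by adding the remaining transposed terms to the equations of the gates $h$ and $h'$. Their coefficients are $O(\delta^2\|\omega\|)$ and $O(\delta\|\lambda\|)$.

In step $l=1,\dots,2N$ of a round, the active token $h$ lies in layer $l-1$. We want the step to produce $(y^j_1,y^j_2)=(-\frac12,(-1)^{l+1})$, except in step $2$, where the target is $(-\varsigma,-1)$. Here $\varsigma\in(0,1)$ solves
\begin{equation}\label{gain}
\frac{(\varsigma+\frac12)^2}{\frac32-\varsigma}=2^{-e}
\end{equation}
if the order is to change $D_j$ by $e\in\{-1,0,1\}$. A solution exists because the left side ranges over $(\frac16,\frac92)$. For the order to halt we take $\varsigma=2$.

The \emph{ideal step} of $h$ is the step from the synchronized pattern in which $h$ is the only active token, the sensors, constant gates and output report $0$, and the registers are at their previous targets with $s_1=s_2=0$. We require each ideal step to hit its targets exactly. If $h$ is in the last layer, we also require
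\begin{equation}\label{offset}
(d+p_{g_j})u_{g_j}/\delta=-\tfrac12\delta^{7/2}.
\end{equation}
At $\delta=0$ the linear system for $(c,u,y^1,y^2)$ is block triangular and invertible. Its solution, and by \eqref{eqc} and \eqref{equ} also the left side of \eqref{offset}, depend smoothly on $(\sqrt\delta,\omega,\lambda)$. At $\delta=0$, the pair $(y^j_1,y^j_2)$ is an invertible linear function of $\omega_{jh}$, and the left side of \eqref{offset} is $\lambda_{jh}$.

By the implicit function theorem, all requirements can be met for small $\delta$, with $\omega=O(1)$ and $\lambda=O(\sqrt\delta)$. For rational $\sqrt\delta$ these parameters are algebraic, being a nondegenerate solution of rational equations with algebraic coefficients. The operator $T$ is within $O(\delta)$ of $T_0\oplus\frac14\Id$, so it is positive definite. Since $0\preceq V_j\preceq\Id$, the vector $(c,u,y^1,y^2)$ is $O(1)$ after any step. The new terms in \eqref{equ} are then $O(\delta^{3/2})$, so Proposition \ref{step} still applies.

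\medskip
\noindent\emph{Step 4: verification of (a) and (b).}
Let $D_j:=\log_2(\delta/|s_j|)$ at the ends of rounds, and write $|s|^2:=s_1^2+s_2^2$, which is $O(\delta^2)$ while $D_1,D_2\ge-2$. Consider one register, and mark its new values by a prime. By \eqref{V}, the last row of \eqref{eqy} is
\begin{equation}\label{eqs}
\big(\tfrac32+\sigma-\sigma w_2^2\big)s'=-w_2\,(y_1'-\sigma w_1y_2'),
\end{equation}
and the first two components of $Vy'$ are
\begin{equation}\label{rows}
\tfrac12\big(y_1'+w_1y_2'+w_2s'\big),\qquad\tfrac12\big(w_1y_1'+y_2'+\sigma w_2^2y_2'-\sigma w_1w_2s'\big).
\end{equation}
Near a target, $w_2$ and $s'$ are $O(|s_j|)$ and $w_1=\pm1+O(s_j^2)$. So \eqref{rows} differs from its ideal form by $O(s_j^2)$. Every step therefore hits its targets up to $O(|s|^2)$. The only exception is step $1$ after a sensor has fired, when the deviation is $O(\sqrt\delta)$.

By \eqref{eqs}, a step from the target $(-\varsigma,\pm1)$ to the target $(-\varsigma',\mp1)$ multiplies $s_j$ by $(\varsigma+\varsigma')/(\frac32-\varsigma)$, up to a relative error of the size of these deviations. This factor is $1$ when $\varsigma=\varsigma'=\frac12$, and the product over a round is the left side of \eqref{gain}. Hence the order is executed with error $O(|s|^2)$, or $O(\sqrt\delta)$ if a sensor has just fired.

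The last step of a round goes from $(-\frac12,1)$ to $(-\frac12,-1)$. Up to relative errors $O(|s|^2)$ we have $\sigma=-\frac12$, $w_2=s'=s_j$ and $1-w_1=s_j^2/2$. The second expression in \eqref{rows} minus the first is then $-s_j^2/8+O(|s|^4)$, while it is $0$ in the ideal step. The registers enter the gate equations with coefficients $O(\delta^2)$, so $u$ and $c$ differ from their ideal values by $O(\delta^2|s|^2)$ and $O(\delta^4|s|^2)$. By \eqref{eqy}, $y'_2-y'_1$ exceeds its ideal value by $s_j^2/2+O(\delta^2|s|^2)$. With \eqref{sensor} and \eqref{offset} we obtain
\[
(d+p_{g_j})u_{g_j}=\tfrac12\delta^{5/2}\big(s_j^2-\delta^2+O(\sqrt\delta\,|s|^2)\big).
\]
This proves (b) for small $\delta$. A sensor can fire only if some $D_j<0.1$, and $|s|^2=O(\delta^2(4^{-D_1}+4^{-D_2}))$ throughout a round. So (a) holds with $\eta=O(\sqrt\delta)$. We fix $\delta$ small enough for Step 1.

\medskip
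\noindent\emph{Step 5: the reduction.}
Given $k$, start from a point whose pattern is $1$-synchronized with the initial token as its only nonzero bit. Let its registers be positive multiples of $(-\frac12,-1,\delta2^{-D_j})$, with $D_1=10k+3$ and $D_2=3$. Such a point can be chosen rational in either model of the cone.

If the machine never halts, $c$ keeps returning to small disjoint neighborhoods of the points $c(R_t)$, and the iteration does not converge. If it halts, both registers are sent close to $(-2,-1,0)$, where $V=0$. The next step gives $s_1=s_2=0$ exactly. From then on all iterates are diagonal matrices, and the method is \eqref{newton}. The output gate stops the clock, and the run terminates by Proposition \ref{basic} iii), as in the proof of Theorem \ref{simulation}. Thus the iteration converges if and only if the machine halts.
\end{proof}

\section{Conclusions}

The three-point cycle found in \cite{ABH} is a symptom of a general obstruction. Wherever the semi-smooth Newton method can cycle, nearby equations with more variables make it perform arbitrary computations. Its convergence is PSPACE-complete for positive definite equations over the orthant, and undecidable over the semidefinite cone. The difficulty lies entirely in the method, since these equations are solved by a simple contraction \cite{ABH,ABH2}. On the positive side, any argument that excludes cycles on a neighborhood of an admissible family also gives linear convergence and termination in $O(n)$ steps.

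Several questions remain. Our hardness results treat $b$ as part of the input, and we do not know the complexity of recognizing the positive definite matrices for which the method converges for all $b$. The constants in Theorem \ref{fast} are large, and direct arguments should improve them for particular families. Theorem \ref{undec} relies on exact arithmetic and on a product of cones, and it does not cover a single second-order cone.

\end{document}
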